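\documentclass[preprint,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate[1]{label=\rm(\textit{\roman*}),leftmargin=*}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\NN}{\mathcal N}
\newcommand{\WW}{\mathcal W}
\newcommand{\YY}{\mathcal Y}
\newcommand{\PP}{\mathcal P}
\newcommand{\two}{\mathbf 2}

\begin{document}

\title{Testing Substitutability of Incomplete Preferences:\\ A Dichotomy and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{ABH13} showed that substitutability of weak preferences, given as a list of acceptable sets, can be tested in polynomial time. We determine how far this extends when acceptable sets may be incomparable. On a hereditary class of order types, with ties allowed, the problem is polynomial if the class excludes some disjoint union of two-element chains, and coNP-complete otherwise. It is coNP-complete even for a hospital with two positions and two additive criteria. If at most $k$ mutually incomparable two-element chains occur, with $k\ge1$ fixed, then $\ell$ sets over $u$ alternatives can be tested in time $O(\ell^{k+1}u^2)$. The exponent $k+1$ is unconditionally optimal in two restricted models: tests that probe for violations, and constant-depth circuits.
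\end{abstract}

\maketitle

\section{Introduction}

A hospital that hires several doctors has preferences over sets of doctors. Much of the theory of stable matching needs these preferences to be \emph{substitutable}: a doctor who is chosen from a pool should still be chosen after competitors have left it \citep{Roth84}. Since the condition refers to all pools, it is not obvious how to check that a submitted preference list meets it.

For a strict list of $\ell$ sets over $u$ alternatives, \citet{HIK12} gave a test that runs in time $O(\ell^3u^3)$. \citet{ABH13} extended it to weak preferences, using the definition of \citet{Soto99}, and obtained the bound $O(\ell^2u^2(\ell+s^2))$, where $s$ is the size of the largest tie. \citet{CrMe18} reduced the time for strict lists to $O(\ell^2u^2)$ and asked whether their algorithm carries over to weak ones. These tests rest on the fact that a violation, if there is one, can be found inside the union of two listed sets.

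Weak preferences are still complete. A hospital whose two departments must agree before one team counts as better than another has incomplete preferences. So does a hospital that disregards small differences in quality \citep{Luce56}. Sotomayor's definition applies without change to the undominated sets of such an agent, and it continues to guarantee stable matchings \citep[see][]{CKK19,BIK25}. We know of no earlier work on the complexity of testing it in this setting.

In this note, we find the point at which the result of \citet{ABH13} stops extending. The relevant quantity is the largest number $\kappa$ of mutually incomparable two-element chains among the acceptable sets. Weak orders have $\kappa\le1$. If $\kappa\le k$ for a fixed $k\ge1$, then unions of $k+1$ listed sets reveal a violation whenever there is one, and the test takes time $O(\ell^{k+1}u^2)$. With ties allowed, the problem is coNP-complete on every hereditary class of order types on which $\kappa$ is unbounded. It is also coNP-complete for the Pareto order of two additive criteria on sets of at most two doctors. Finally, we construct relations with $\kappa\le k$ that have exactly one violation, located in an arbitrary set as large as $k+1$ disjoint listed sets of maximum size. The construction shows that the exponent $k+1$ is optimal for tests that probe for violations and, by a theorem of \citet{Aman10}, for constant-depth circuits.

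We do not claim that this exponent is optimal for unrestricted algorithms. Our reduction starts from cliques in hypergraphs, and the hypothesis that brute force is optimal for that problem has been refuted \citep{Fisc26,ALPPW26}. No fine-grained hypothesis is used below. Our lower bounds need incomparable sets and do not apply to weak orders.

\section{Preliminaries}

Let $U$ be a set of $u$ alternatives. Subsets of $U$ from which a choice is made are called \emph{menus}. We write $X+x$ for $X\cup\set x$ and $X-x$ for $X\setminus\set x$. A \emph{preference relation} $R$ is a reflexive and transitive relation on $2^U$, with strict part $P$. If $X\mathrel PY$, we say that $X$ \emph{dominates} $Y$. The sets chosen from a menu $A$ are
\[
C(A)=\set{X\subseteq A : \text{no subset of $A$ dominates $X$}}.
\]
For complete $R$, this is the choice function of \citet{ABH13}. We use two immediate properties.
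\begin{enumerate}
\item[(C1)] If $X\in C(A)$ and $X\subseteq B\subseteq A$, then $X\in C(B)$.
\item[(C2)] Every subset of $A$ outside $C(A)$ is dominated by a member of $C(A)$.
\end{enumerate}

A set is \emph{acceptable} if $\emptyset$ does not dominate it. Chosen sets are acceptable, and so is every set that dominates an acceptable set. Hence $C$ is determined by the list $L$ of acceptable sets and the restriction of $R$ to $L$. These form the input. We put $\ell=|L|$ and assume that two listed sets can be compared in constant time. In our constructions, all unlisted sets are tied below the listed ones. We also put
\[
F=\set{X\subseteq U: X\in C(X)}.
\]
Then $\emptyset\in F\subseteq L$, and $C(A)\subseteq F$ for every $A$ by (C1).

The \emph{order type} of $R$ is the partial order that $R$ induces on the indifference classes of acceptable sets. Let $m\cdot\two$ be the partial order consisting of $m$ two-element chains, with no comparisons between different chains. We denote by $\kappa(R)$ the largest $m$ such that $m\cdot\two$ is an induced suborder of the order type. Equivalently, $\kappa(R)$ is the largest $m$ for which there are $D_1,\dots,D_m,W_1,\dots,W_m\in L$ with
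\begin{equation}\label{eq:kappa}
D_i\mathrel PW_j\quad\text{if and only if}\quad i=j.
\end{equation}
Indeed, for $i\ne j$, each of $D_i\mathrel RD_j$, $W_i\mathrel RW_j$, and $W_i\mathrel RD_j$ would imply $D_i\mathrel PW_j$, so \eqref{eq:kappa} leaves no comparison between different chains.

The orders with $\kappa\le1$ are the \emph{interval orders} \citep{Fish70}. They include the weak orders. They also include the \emph{semiorders}, in which every listed set has a score, and $X$ dominates $Y$ if its score is higher by at least a fixed positive threshold.

We call $R$ \emph{quota-filling} with quota $q$ if $L$ consists of all sets of size at most $q$, and larger listed sets dominate smaller ones. Sets of size $q$ are then called \emph{full}. In this case $C(A)=\set A$ if $|A|\le q$. Otherwise, $C(A)$ consists of the full subsets of $A$ that no full subset of $A$ dominates.

\begin{example}\label{ex:basic}
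Let $U=\set{a,b,x,z}$, and let $R$ be quota-filling with quota two. Omitting braces, give the pairs the scores
\[
ab:3,\qquad ax,\,bx:2,\qquad xz:1,\qquad az,\,bz:0,
\]
and use the threshold $3$. The only dominations between pairs are $ab\mathrel Paz$ and $ab\mathrel Pbz$. Thus $C(U)=\set{ab,ax,bx,xz}$ and $C(\set{a,b,z})=\set{ab}$.
\end{example}

\section{Substitutability and incomplete preferences}

We adopt the definition of \citet{Soto99}.

\begin{definition}
A preference relation is \emph{substitutable} if every pair of menus $(A,B)$ with $B\subseteq A$ satisfies the following conditions.
\begin{enumerate}
\item[(S1)] Each $X\in C(A)$ admits a $Y\in C(B)$ with $X\cap B\subseteq Y$.
\item[(S2)] Each $Y\in C(B)$ admits an $X\in C(A)$ with $X\cap B\subseteq Y$.
\end{enumerate}
A pair for which a condition fails is a \emph{violation} of that condition.
\end{definition}

Both conditions hold trivially for $B=\emptyset$. A given pair can be checked in polynomial time, so testing substitutability is in coNP.

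\begin{example}
In Example~\ref{ex:basic}, the pair $(U,\set{a,b,z})$ violates (S1), as witnessed by $X=xz$. The example also shows where the argument for weak orders breaks down. Lemma~1 of \citet{ABH13} states that $C(B)=C(A)\cap2^B$ whenever $B\subseteq A$ and the right-hand side is non-empty. For $A=U$ and $B=\set{a,x,z}$, that side contains $ax$, but $az$ is chosen from $B$ and not from $A$.
\end{example}

The next two lemmas will take its place.

\begin{lemma}\label{lem:step}
If (S1) or (S2) is violated, then the same condition is violated by a pair $(B+x,B)$ with $x\notin B$.
\end{lemma}

\begin{proof}
Let $B\subseteq B'\subseteq A$. If $X\cap B'\subseteq Y'$ and $Y'\cap B\subseteq Y$, then $X\cap B\subseteq Y$. So if one of the conditions holds for $(A,B')$ and for $(B',B)$, it holds for $(A,B)$. The claim follows by induction on $|A\setminus B|$.
\end{proof}

\begin{lemma}\label{lem:cover}
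Let $\kappa(R)\le k$, and let $\WW$ be a family of acceptable subsets of $A$, none of which is in $C(A)$. Then $A$ has subsets $D_1,\dots,D_k\in F$ such that every member of $\WW$ is dominated by one of them.
\end{lemma}

\begin{proof}
By (C2), every member of $\WW$ is dominated by a member of $C(A)$. Take an inclusion-minimal subfamily $\set{D_1,\dots,D_m}$ of $C(A)$ with this property. By minimality, each $D_i$ dominates some $W_i\in\WW$ that no other $D_j$ dominates. This is \eqref{eq:kappa}, so $m\le k$. Let the remaining $D_i$ be empty.
\end{proof}

\section{Testing substitutability}

Following \citet{HIK12} and \citet{ABH13}, we restrict the search to violations assembled from a few listed sets. Throughout this section, $k\ge1$ and $\kappa(R)\le k$. For a tuple $(D_1,\dots,D_k)$, we write $D=D_1\cup\dots\cup D_k$.

\begin{lemma}\label{lem:S1}
$R$ violates (S1) if and only if there are $X,D_1,\dots,D_k\in F$ and $x\in X\setminus D$ such that
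\begin{enumerate}
\item $X\in C(X\cup D)$, and
\item every $W\in F$ with $X-x\subseteq W\subseteq(X\cup D)-x$ is dominated by some $D_i$.
\end{enumerate}
In this case, $(X\cup D,(X\cup D)-x)$ is a violation.
\end{lemma}

\begin{proof}
Assume (\textit i) and (\textit{ii}). Every $D_i$ is a subset of $(X\cup D)-x$, so no set chosen from this menu includes $X-x$. Hence the stated pair violates (S1).

Conversely, by Lemma~\ref{lem:step} there are $B$, $x\notin B$, and $X\in C(B+x)$ such that no member of $C(B)$ includes $X-x$. By (C1), we have $x\in X$. Apply Lemma~\ref{lem:cover} to the menu $B$ and the family $\set{W\in F:X-x\subseteq W\subseteq B}$. Since $D\subseteq B$, we obtain $x\notin D$ and (\textit{ii}). Property (C1) gives (\textit i).
\end{proof}

\begin{lemma}\label{lem:S2}
$R$ violates (S2) if and only if there are $Y,D_1,\dots,D_k\in F$ and $x\in D\setminus Y$ such that
\begin{enumerate}
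\item $Y\in C((Y\cup D)-x)$, and
\item every $W\in F$ with $W\subseteq Y+x$ is dominated by some $D_i$.
\end{enumerate}
In this case, $(Y\cup D,(Y\cup D)-x)$ is a violation.
\end{lemma}

\begin{proof}
For a pair $(B+x,B)$ and $Y\in C(B)$, condition (S2) asks for a subset of $Y+x$ in $C(B+x)$. So (\textit i) and (\textit{ii}) make the stated pair a violation.

Conversely, by Lemma~\ref{lem:step} there are $B$, $x\notin B$, and $Y\in C(B)$ such that no subset of $Y+x$ is in $C(B+x)$. Applying Lemma~\ref{lem:cover} to the menu $B+x$ and the family $\set{W\in F:W\subseteq Y+x}$ gives (\textit{ii}). In particular, some $D_i$ dominates $Y$. As $Y\in C(B)$, this $D_i$ contains $x$. Property (C1) gives (\textit i).
\end{proof}

Checking each tuple separately would cost another factor of $\ell$. We avoid this by using that $F$ must be closed under subsets, which \citet[Lemma~3]{CrMe18} observed for strict lists. This permits the usual dynamic programming over subsets.

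\begin{theorem}\label{thm:alg}
For every fixed $k\ge1$, substitutability of preference relations with $\kappa\le k$ can be tested in time $O(\ell^{k+1}u^2)$.
\end{theorem}

\begin{proof}
Compute $F$ in time $O(\ell^2u)$ and store it in a binary trie, so that a set can be looked up in time $O(u)$. In time $O(\ell u^2)$, link every $W\in F$ to all sets $W-y$ and $W+y$ in $F$. If $X\in F$ and $B\subseteq X$, then (S1) for $(X,B)$ implies $B\in F$. We therefore reject unless $F$ is closed under subsets.

Suppose that some members of $F$ are marked. A set $V\in F$ includes a marked set if and only if $V$ is marked or, for some $y\in V$, the set $V-y$ includes a marked set. One \emph{sweep} through $F$ in order of increasing size thus decides this for all $V$ in time $O(\ell u)$.

We first tabulate, for all $X,D_1,\dots,D_k\in F$, whether $X\in C(X\cup D)$. Fix $X,D_1,\dots,D_{k-1}$, and let $T$ be their union. For every $W\in F$ that dominates $X$, mark $W\setminus T$. By (C2), $X\in C(T\cup D_k)$ if and only if $D_k$ includes no marked set. One sweep settles all $D_k$, so the table takes time $O(\ell^{k+1}u)$.

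Now fix $D_1,\dots,D_k\in F$, and call $W\in F$ \emph{exposed} if no $D_i$ dominates it.
\begin{itemize}
\item For (S1), we determine for every $Z\in F$ whether an exposed set lies between $Z$ and $Z\cup D$. This is so if and only if $Z$ is exposed or the same holds for some $Z+y\in F$ with $y\in D\setminus Z$. A pass in order of decreasing size takes time $O(\ell u)$. Taking $Z=X-x$ and using the table, we can then check Lemma~\ref{lem:S1} for all $X$ and $x$ in time $O(\ell u)$.
\item For (S2), fix $x\in D$ and mark $W-x$ for every exposed $W$. Condition (\textit{ii}) of Lemma~\ref{lem:S2} says that $Y$ includes no marked set, which one sweep decides for all $Y$. Condition (\textit i) is the table entry for $Y,D_1-x,\dots,D_k-x$. All $x$ together take time $O(\ell u^2)$.
\end{itemize}
There are at most $\ell^k$ tuples, which gives the bound.
\end{proof}

For $k=1$, we obtain the running time of \citet{CrMe18} on a larger domain.

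\begin{corollary}
Substitutability of interval orders, and hence of semiorders and weak orders, can be tested in time $O(\ell^2u^2)$.
\end{corollary}

\section{Hardness of testing substitutability}

A class $\PP$ of finite partial orders is \emph{hereditary} if it is closed under isomorphisms and induced suborders. We now show that Theorem~\ref{thm:alg} covers every tractable hereditary class, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:dich}
Let $\PP$ be hereditary, and consider preference relations, with ties allowed, whose order type is promised to lie in $\PP$. If $m\cdot\two\notin\PP$ for some $m$, then substitutability can be tested in polynomial time. Otherwise, the problem is coNP-complete, even if all acceptable sets have at most two elements.
\end{theorem}

\begin{proof}
In the first case $\kappa<m$, and Theorem~\ref{thm:alg} applies. In the second case, we reduce from graph 3-colouring \citep{GaJo79}. Let $G$ have the vertices $1,\dots,n$ and at least one edge. Put $U=\set{x,z}\cup(\set{1,\dots,n}\times\set{1,2,3})$, and let $L$ consist of all sets of size at most two. With vertices taken modulo $n$ and $c$ ranging over the colours, define the indifference classes
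\begin{align*}
\YY_0&=\set{\set{(i,c),(j,c)}:ij\text{ is an edge}},&\WW_0&=\set{\set{z,x}},\\
\YY_i&=\set{\set{(i+1,c)}: c=1,2,3},&\WW_i&=\set{\set{z,(i,c)}:c=1,2,3}
\end{align*}
for $1\le i\le n$, and add the singleton $\set z$ to $\WW_n$. All other listed sets form one further class. Members of $\YY_i$ dominate members of $\WW_i$ for $0\le i\le n$, and there are no other dominations within $L$. The order type is an induced suborder of $(n+2)\cdot\two$, so it lies in $\PP$.

Since $\emptyset$ is always chosen, (S2) holds. Suppose that $(A,B)$ violates (S1), as witnessed by $X\in C(A)$. Then $X\cap B$ is dominated within $B$, and it is a proper subset of $X$ by (C1). Hence $X\cap B=\set z$. As $\set z\notin C(B)$, the menu $B$ contains a colour for vertex~$1$. Whenever $(i,c)\in B$, the set $\set{z,(i,c)}$ is not in $C(B)$, so $B$ contains a colour for vertex $i+1$. Thus $B$ contains a colour for every vertex. Consequently, no member of $\WW_1,\dots,\WW_n$ is chosen from $A$, and $X=\set{z,x}$. It follows that $A$ includes no member of $\YY_0$, so $G$ is 3-colourable.

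Conversely, let $B$ consist of $z$ and the pairs $(i,c)$ of a proper colouring. Then $\set{z,x}\in C(B+x)$, and no member of $C(B)$ contains $z$. Hence (S1) fails.
\end{proof}

\citet{ABH13} found that ties leave the problem tractable. This depends on completeness. For disjoint unions of chains with at most two elements, the problem is coNP-complete with ties by Theorem~\ref{thm:dich}. Without ties, it is solved by forward propagation, as for Horn formulas.

\begin{proposition}
Substitutability can be tested in polynomial time if every acceptable set is dominated by at most one set.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:step}, it suffices to look for violations $(B+x,B)$.

For (S1), fix the witness $X\in L$ and $x\in X$, and start with $B=X-x$. While some $W\in C(B)$ includes $X-x$, add the set that dominates $W$ to $B$. Give up if there is no such set or if it contains $x$. Each addition enlarges $B$ and is forced in every violation with this $X$ and $x$. By (C1), such a violation exists if and only if we do not give up and the final $B$ satisfies $X\in C(B+x)$.

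For (S2), fix the witness $Y\in L$ and $x\notin Y$. Every acceptable subset of $Y+x$ must be dominated, and the set that dominates it must lie in $B+x$. If this is possible, it determines a least menu $B\supseteq Y$ with $x\notin B$. By (C1), it remains to check whether $Y\in C(B)$.
\end{proof}

The relations in the proof of Theorem~\ref{thm:dich} are artificial. Our remaining constructions are quota-filling, and they satisfy (S2) for a common reason.

\begin{lemma}\label{lem:z}
Let $R$ be quota-filling. If some alternative $z$ belongs to every full set that is dominated by a full set, then (S2) holds.
\end{lemma}

\begin{proof}
Let $Y\in C(B)$ and $x\notin B$. By Lemma~\ref{lem:step}, it suffices to find a subset of $Y+x$ in $C(B+x)$. If $|B|$ is below the quota, take $Y+x=B+x$. Otherwise $Y$ is full. Take $Y$ if $z\notin Y$, and $Y-z+x$ if $z\in Y$.
\end{proof}

Consider a hospital with two positions and \emph{two additive criteria}. Every doctor has two positive integer scores, written in binary. The acceptable sets are those of size at most two, and $X\mathrel RY$ holds for two of them if both total scores of $X$ are at least those of $Y$. Each criterion alone gives responsive preferences.

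\begin{theorem}\label{thm:add}
Testing substitutability is coNP-complete for a hospital with two positions and two additive criteria.
\end{theorem}

\begin{proof}
A set $S$ of integers or vectors \emph{covers} $\alpha$ if $\alpha$ is the sum of two distinct members of $S$. It is \emph{self-covering} if it is non-empty and covers all its members. For a finite set $\Sigma$ with $0\notin\Sigma$, consider the following question.
\begin{quote}
$(*)$\quad Does some self-covering $S\subseteq\Sigma$ fail to cover some member of $\Sigma$?
\end{quote}
We reduce $(*)$ to non-substitutability, and then 3-SAT to $(*)$.

\medskip\noindent\emph{From integers to preferences.}
Let $\Sigma$ be a non-empty set of non-zero integers, $U=\Sigma+z$, and $M=6\max_{\alpha\in\Sigma}|\alpha|+2$. Give $\alpha\in\Sigma$ the scores $(M+2\alpha,M-2\alpha)$, and give $z$ the scores $(M-1,M-1)$. By the choice of $M$, the relation is quota-filling. The two totals of a pair add up to $4M-2$ if it contains $z$, and to $4M$ otherwise. So a domination between pairs must be of the form $\set{\beta,\gamma}\mathrel P\set{z,\alpha}$ with $\beta,\gamma\in\Sigma$. It holds if and only if $|2(\beta+\gamma)-2\alpha|\le1$, that is, $\alpha=\beta+\gamma$. By Lemma~\ref{lem:z}, (S2) holds.

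By Lemma~\ref{lem:step}, (S1) fails if and only if there are a menu $B$ with $|B|\ge3$, an alternative $x\notin B$, and a pair $\set{w,x}\in C(B+x)$ such that every pair in $B$ containing $w$ is dominated within $B$. This forces $w=z$, and it then says that $S=B-z$ is self-covering. Since $0\notin\Sigma$, we have $\set{z,x}\in C(B+x)$ if and only if $S$ does not cover $x$. A self-covering set has at least three members and contains nothing that it fails to cover. Hence substitutability fails exactly if the answer to $(*)$ is yes.

We will construct $\Sigma$ as a set of non-zero vectors with entries in $\set{-1,0,1}$. Reading the entries as digits in base $5$ maps these vectors to distinct non-zero integers of polynomial length. It neither creates nor destroys an equation $\alpha=\beta+\gamma$.

\medskip\noindent\emph{A system of equations.}
Take a 3-CNF formula in which every clause has three distinct variables. The symbols $t,p_i,m_j,a_\lambda,r_i$, and $c$ denote distinct unit vectors. Starting from $T=\set t$, add vectors to $T$ in four stages.
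\begin{enumerate}
\item[1.] For each variable $i$, add $p_i$ and $t-p_i$. We identify these with the two \emph{literals} of the variable.
\item[2.] For each clause $j$, add $m_j$ and the vectors $m_j-\lambda$ for its three literals $\lambda$.
\item[3.] For each literal $\lambda$, add $a_\lambda$ and $\lambda-a_\lambda$.
\item[4.] Let $g_1,\dots,g_N$ be the vectors added in stages 2 and 3, and put $e_0=0$. For $i=1,\dots,N$, add $r_i$, $e_i=r_i-g_i$, and $e_{i-1}-r_i$.
\end{enumerate}
We claim that the only equations $\alpha=\beta+\gamma$ with $\alpha\in T\cup\set0$ and $\beta,\gamma\in T$ are
\begin{equation}\label{eq:list}
\begin{gathered}
t=p_i+(t-p_i),\qquad m_j=\lambda+(m_j-\lambda),\qquad \lambda=a_\lambda+(\lambda-a_\lambda),\\
r_i=g_i+e_i,\qquad e_{i-1}=r_i+(e_{i-1}-r_i),
\end{gathered}
\end{equation}
where $\lambda$ is a literal of clause $j$ in the second equation.

Each step of the construction opens a new coordinate and adds only vectors with entry $\pm1$ there. A new equation therefore arises in just two ways. Either two new vectors of opposite signs add up to an old vector or to $0$, or two new vectors of equal sign differ by an old vector. In stages 1 and 3, this gives the first and third equation. In stage 2, the differences are $\pm\lambda$ and $\lambda-\lambda'$ for literals of distinct variables. Of these, only the literals $\lambda$ are in $T$.

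For stage 4, take the linear form with value $4$ on $t$ and $m_j$, value $2$ on $p_i$, and value $1$ on $a_\lambda$. It is positive on all vectors added before stage 4, and all later vectors have a non-zero $r$-coordinate. Hence $-g_i\notin T\cup\set0$ and $g_{i-1}+g_i\ne0$. The differences in step $i$ are $\pm g_i$, and the sums are $e_{i-1}$ and $e_{i-1}-g_i$. For $i=1$, the last vector is $-g_1$. For $i>1$, it is $r_{i-1}-g_{i-1}-g_i$, which differs from $r_{i-1}$ and $e_{i-1}$, the only old vectors with $r_{i-1}$-entry $1$. So only the last two equations of \eqref{eq:list} arise, and the claim is proved.

\medskip\noindent\emph{The set $\Sigma$.}
Call a member of $T$ a \emph{leaf} if it is not a left-hand side in \eqref{eq:list}. The leaves are the vectors $m_j-\lambda$, $a_\lambda$, $\lambda-a_\lambda$, $e_{i-1}-r_i$, and $e_N$. In particular, $-r_1$ is a leaf. Put
\[
\Sigma=T\cup\set{\tau+c:\tau\text{ is a leaf}}\cup\set{c,\,-c,\,-r_1-c}.
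\]
A member of $\Sigma$ \emph{lies over} the vector obtained by erasing its $c$-entry.

Consider an equation $\alpha=\beta+\gamma$ in $\Sigma$. If a summand is $\pm c$, then $\alpha$ and the other summand lie over the same leaf. Otherwise, the equation lies over one in \eqref{eq:list}. Apart from $-c$, only $-r_1-c$ has a negative $c$-entry, and $-r_1$ occurs in \eqref{eq:list} only in the equation for $e_0=0$. The members of $\Sigma$ therefore have exactly the following representations as sums.
\begin{itemize}
\item A member of $T$ that is not a leaf has those in \eqref{eq:list}.
\item The vectors $\pm c$ have only $\pm c=r_1+(-r_1\pm c)$.
\item A vector over a leaf is the sum of $\pm c$ and another vector over that leaf.
\end{itemize}

Let $S\subseteq\Sigma$ be self-covering. Every representation of a literal, of $m_j$, of $e_i$ with $1\le i<N$, or of $\pm c$ has a summand over a leaf. Every representation of $t$ uses a literal, and that of $r_i$ uses $e_i$. So $S$ contains a vector over a leaf. It then contains $c$ or $-c$, and hence $r_1$. By the last two equations of \eqref{eq:list} and induction, $S$ contains all $r_i$, $g_i$, and $e_i$ with $i\ge1$, and all $e_{i-1}-r_i$ with $i\ge2$. Thus it contains every leaf $\tau\ne-r_1$. Such a leaf forces $\tau+c$ and $-c$ into $S$, and $\tau+c$ forces $c$. Finally, $\pm c$ force $-r_1\pm c$, and $-r_1+c$ forces $-r_1$.

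So $S$ contains all of $\Sigma$ except possibly $t$ and some literals. It covers every literal, by the third equation of \eqref{eq:list}. By the second equation, it contains a literal of every clause. If $S$ fails to cover a member of $\Sigma$, this member is $t$. Then $S$ contains no two complementary literals, and the formula is satisfiable.

Conversely, given a satisfying assignment, remove $t$ and the false literals from $\Sigma$. By the list of representations, the remaining set is self-covering and does not cover $t$.
\end{proof}

\section{Optimality of the exponent}

We return to bounded $\kappa$. Fix $k\ge1$ and $q\ge2$, and partition $U$ into blocks $U_0,U_1,\dots,U_k$ and a singleton $\set x$. Divide $U_0$ into $q-1$ non-empty \emph{cells}, one of which is a singleton $\set z$. Divide each other block into $q$ non-empty cells. A \emph{transversal} of a block consists of one element from each of its cells. Let $\NN$ be any family of $q$-subsets of $U-x$, each with at least two elements outside $U_0$. A \emph{solution} is a union of transversals of $U_0,\dots,U_k$ that includes no member of $\NN$.

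For $1\le j\le k$, let $\YY_j$ be the family of transversals of $U_j$ that are not in $\NN$, and put $\YY_{k+1}=\YY_1$. With $Z$ ranging over the transversals of $U_0$, let
\[
\WW_0=\set{Z+e:e\in(U_0\setminus Z)+x},\qquad \WW_j=\set{Z+e:e\in U_j}\quad(1\le j\le k).
\]
The members of $\WW_0,\dots,\WW_k$ are called \emph{low}. A low set contains $z$ and has at most one element outside $U_0$. Members of $\NN$ and $\YY_j$ have at least two such elements, so they are not low.

Let $R_\NN$ be the quota-filling relation with quota $q$ that has exactly the following dominations between full sets:
\begin{itemize}
\item every member of $\NN$ dominates every low set, and
\item every member of $\YY_{j+1}$ dominates every member of $\WW_j$, for $1\le j\le k$.
\end{itemize}
Other sets of equal size are incomparable. The relation is transitive, because no low set dominates a full set.

\begin{lemma}\label{lem:main}
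The relation $R_\NN$ has the following properties.
\begin{enumerate}
\item $\kappa(R_\NN)\le k$, and $R_\NN$ is a semiorder if $k=1$.
\item (S2) holds.
\item If $S$ is a solution, then $(S+x,S)$ violates (S1).
\item If $(A,B)$ violates (S1), then $B$ includes a solution and $A$ includes no member of $\NN$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (\textit i), note that in \eqref{eq:kappa} the families dominated by two different $D_i$ are not nested. In $R_\NN$, the families dominated by two listed sets are nested unless these sets belong to different families among $\YY_1,\dots,\YY_k$. Hence $\kappa\le k$. If $k=1$, give the scores $4,3,1,0$ to the members of $\NN,\YY_1,\WW_0,\WW_1$, respectively. Give the score $2$ to the other full sets and $-3(q-|X|)$ to each smaller set $X$. With threshold $3$, these scores represent $R_\NN$.

Part (\textit{ii}) follows from Lemma~\ref{lem:z}.

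For (\textit{iii}), let $Z=S\cap U_0$. The set $Z+x\in\WW_0$ is chosen from $S+x$, which includes no member of $\NN$. Every full subset of $S$ that includes $Z$ lies in some $\WW_j$ with $j\ge1$. It is dominated by the member of $\YY_{j+1}$ in $S$.

For (\textit{iv}), let $X\in C(A)$ be such that no member of $C(B)$ includes $Z=X\cap B$. Then $|B|>q$, the set $X$ is full, and $|Z|\le q-1$ by (C1). Every full set between $Z$ and $B$ is dominated within $B$ and is therefore low. In particular, $B$ includes a member of $\NN$ or of some $\YY_j$, so it contains two elements $e,e'$ outside $U_0$. No low set contains both, which implies $|Z\cup\set{e,e'}|>q$. Hence $|Z|=q-1$ and $e\notin Z$. As $Z+e$ is low, $Z$ is a transversal of $U_0$.

It follows that $X$ is low. Since $X\in C(A)$, the menu $A$ includes no member of $\NN$. Thus $B$ includes a member of some $\YY_j$. For an element $y$ of this member, $Z+y\in\WW_j$ is dominated within $B$. So $B$ also includes a member of $\YY_{j+1}$. Continuing cyclically, we find transversals of all of $U_1,\dots,U_k$ in $B$. Together with $Z$, they form a solution.
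\end{proof}

If listed sets have at most $q$ elements, then Lemmas~\ref{lem:S1} and~\ref{lem:S2} confine the search to menus of size at most $(k+1)q$. For quota-filling relations, not even one menu of that size can be skipped.

\begin{theorem}\label{thm:unique}
Let $k\ge1$ and $q\ge2$. For every $A\subseteq U$ with $|A|=(k+1)q$ and every $x\in A$, there is a quota-filling relation with quota $q$ and $\kappa\le k$ whose only violation is $(A,A-x)$. For $k=1$, it is a semiorder.
\end{theorem}

\begin{proof}
There are $(k+1)q-1$ cells. Put one element of $A-x$ into each of them, and add all of $U\setminus A$ to one cell of $U_1$. Let $\NN$ consist of the $q$-subsets of $U-x$ that meet $U\setminus A$ and have at least two elements outside $U_0$. A transversal of $U_1$ that meets $U\setminus A$ is in $\NN$, so $A-x$ is the only solution.

By Lemma~\ref{lem:main}, the pair $(A,A-x)$ is a violation, and every violation $(A',B')$ satisfies $A-x\subseteq B'$. An element of $A'\setminus A$ would form a member of $\NN$ with $q-1$ elements of $A\cap U_1$, which part (\textit{iv}) excludes. Hence $A'\subseteq A$. Since $B'\ne A'$, we have $(A',B')=(A,A-x)$.
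\end{proof}

The candidate violations of \citet{ABH13} have the form $(X\cup Y,Y+x)$ with $X,Y\in L$. For $k=1$ and $q\ge3$, the violation in Theorem~\ref{thm:unique} is not of this form, because $2q-1>q+1$. Their test would therefore accept a non-substitutable semiorder.

More generally, call a test \emph{probing} if it knows $L$ and otherwise learns about $R$ only by asking whether given pairs are violations. Lemmas~\ref{lem:S1} and~\ref{lem:S2} yield a probing test with $O(\ell^{k+1})$ questions when $k$ and $q$ are fixed.

\begin{corollary}
Fix $k\ge1$ and $q\ge2$. Every probing test for quota-filling relations with quota $q$ and $\kappa\le k$ needs $\Omega(\ell^{k+1})$ questions, even if it is adaptive and randomized with error probability at most $1/3$.
\end{corollary}

\begin{proof}
We have $\ell=\Theta(u^q)$, so there are $\Theta(\ell^{k+1})$ pairs $(A,A-x)$ as in Theorem~\ref{thm:unique}. The quota-filling relation that ties all sets of equal size is substitutable, and on it every answer is negative. If the test asks at most a quarter of these pairs, then on this relation some pair is asked with probability at most $1/4$. The test accepts the relation whose only violation is that pair with probability at least $2/3-1/4>1/3$.
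\end{proof}

A probing test cannot inspect the relation itself. Our last bound holds for circuits that can. We consider circuits of constant depth, with negations and with AND and OR gates of unbounded fan-in, and measure size by the number of wires. We use the following form of a theorem of \citet{Aman10}, who built on the method of \citet{Ross08}.
\begin{quote}
For every $\delta>0$ there is an $h\ge3$ such that, for every fixed $m>h$, constant-depth circuits that decide whether an $h$-uniform hypergraph on $n$ vertices has a clique on $m$ vertices have size $\Omega(n^{(1-\delta)m})$.
\end{quote}

\begin{theorem}\label{thm:circuit}
Fix $k\ge1$. Consider constant-depth circuits that test substitutability of quota-filling relations with quota $q$ and $\kappa\le k$, given the table of $P$ on $L$.
\begin{enumerate}
\item For every fixed $q$, size $O(\ell^{k+1})$ suffices.
\item For every $\varepsilon>0$, there is a $q$ for which size $O(\ell^{k+1-\varepsilon})$ does not suffice.
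\end{enumerate}
For $k=1$, part (\textit{ii}) also holds if the input is a semiorder given by its scores.
\end{theorem}

\begin{proof}
For (\textit i), there are $O(\ell^{k+1})$ pairs $(A,B)$ with $B\subseteq A$ and $|A|\le(k+1)q$. Whether such a pair is a violation depends on a bounded number of table entries. By Lemmas~\ref{lem:S1} and~\ref{lem:S2}, it suffices to take the disjunction over these pairs.

For (\textit{ii}), assume $\varepsilon<1$. Take $h$ for $\delta=\varepsilon/(2k+2)$, and choose $q\ge\max\set{h+2,\,4(k+1)/\varepsilon}$. Put $m=(k+1)(q-2)$, so that $m>h$. Let $H$ be an $h$-uniform hypergraph on a set $V$ of $n$ vertices. In each block, let $q-2$ cells be copies of $V$, and let the remaining cells be singletons. A $q$-subset of $U-x$ with at least two elements outside $U_0$ belongs to $\NN$ if it contains $h$ elements, from $h$ different copies of $V$, whose vertices do not form a hyperedge. This includes the case that two of these vertices coincide.

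A union of transversals selects one vertex from each of the $m$ copies. If these form a clique on $m$ vertices, it is a solution. Otherwise, some $h$ of them do not form a hyperedge. Adding the two singleton cells of $U_1$ and padding to size $q$ within the union gives a member of $\NN$. By Lemma~\ref{lem:main}, $R_\NN$ therefore fails to be substitutable exactly if $H$ has a clique on $m$ vertices.

Whether a given full set is in $\NN$ depends on a bounded number of input bits of $H$. Every table entry is a constant or one of these membership bits. For $k=1$, the score of each set is determined by at most one of them. So the input of the test is computed from $H$ in constant depth with $O(\ell)$ wires. Since $\ell=\Theta(n^q)$, a test of size $O(\ell^{k+1-\varepsilon})$ would detect the cliques in size $O(n^{q(k+1-\varepsilon)})$. By the choice of $q$, however,
\[
q(k+1-\varepsilon)<(q-2)(k+1-\varepsilon/2)=(1-\delta)m,
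\]
which contradicts Amano's theorem.
\end{proof}

The same construction also bears on unrestricted algorithms. Take $q=2$, let the $2k$ cells outside $U_0$ be the colour classes of a graph, and let $\NN$ consist of the non-adjacent pairs of vertices. The solutions correspond to multicoloured cliques, whose existence is W[1]-hard to decide \citep{FHRV09}.

\begin{corollary}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, substitutability cannot be tested in time $f(\kappa)\,(\ell+u)^{O(1)}$ for any computable $f$, even for quota-filling relations with quota two.
\end{corollary}

\section{Conclusion}

The tractability result of \citet{ABH13} does not need complete preferences. Among hereditary classes of order types with ties allowed, it needs exactly a bound on the number of mutually incomparable two-element chains, unless $\mathrm P=\mathrm{NP}$. A bound of $k$ gives the exponent $k+1$, which probing tests and constant-depth circuits cannot improve. Without a bound, two positions and two additive criteria already make the problem coNP-complete. A clearinghouse can therefore verify the submissions of participants who disregard small differences, but it should not expect to do so for all participants who weigh two objectives.

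We leave open the best exponent for unrestricted algorithms, the classification of hereditary classes when ties are forbidden, and whether Theorem~\ref{thm:add} holds for scores written in unary.

\begin{thebibliography}{99}

\bibitem[Alman et~al.(2026)]{ALPPW26}
J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

\bibitem[Amano(2010)]{Aman10}
K.~Amano. $k$-Subgraph isomorphism on $\mathrm{AC}^0$ circuits. \emph{Computational Complexity}, 19(2):183--210, 2010.

\bibitem[Aziz et~al.(2013)]{ABH13}
H.~Aziz, M.~Brill, and P.~Harrenstein. Testing substitutability of weak preferences. \emph{Mathematical Social Sciences}, 66(1):91--94, 2013. Statement numbers refer to arXiv:1201.0432.

\bibitem[Bando et~al.(2025)]{BIK25}
K.~Bando, K.~Imamura, and Y.~Kawase. Properties of path-independent choice correspondences and their applications to efficient and stable matchings. arXiv:2502.09265, 2025.

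\bibitem[Che et~al.(2019)]{CKK19}
Y.-K. Che, J.~Kim, and F.~Kojima. Weak monotone comparative statics. arXiv:1911.06442, version of 2019.

\bibitem[Croitoru and Mehlhorn(2018)]{CrMe18}
C.~Croitoru and K.~Mehlhorn. On testing substitutability. \emph{Information Processing Letters}, 138:19--21, 2018. arXiv:1805.07642.

\bibitem[Fellows et~al.(2009)]{FHRV09}
M.~R. Fellows, D.~Hermelin, F.~Rosamond, and S.~Vialette. On the parameterized complexity of multiple-interval graph problems. \emph{Theoretical Computer Science}, 410(1):53--61, 2009.

\bibitem[Fischer(2026)]{Fisc26}
N.~Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

\bibitem[Fishburn(1970)]{Fish70}
P.~C. Fishburn. Intransitive indifference with unequal indifference intervals. \emph{Journal of Mathematical Psychology}, 7(1):144--149, 1970.

\bibitem[Garey and Johnson(1979)]{GaJo79}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.

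\bibitem[Hatfield et~al.(2012)]{HIK12}
J.~W. Hatfield, N.~Immorlica, and S.~D. Kominers. Testing substitutability. \emph{Games and Economic Behavior}, 75(2):639--645, 2012.

\bibitem[Luce(1956)]{Luce56}
R.~D. Luce. Semiorders and a theory of utility discrimination. \emph{Econometrica}, 24(2):178--191, 1956.

\bibitem[Rossman(2008)]{Ross08}
B.~Rossman. On the constant-depth complexity of $k$-clique. In \emph{Proceedings of the 40th ACM Symposium on Theory of Computing}, pages 721--730, 2008.

\bibitem[Roth(1984)]{Roth84}
A.~E. Roth. Stability and polarization of interests in job matching. \emph{Econometrica}, 52(1):47--57, 1984.

\bibitem[Sotomayor(1999)]{Soto99}
M.~Sotomayor. Three remarks on the many-to-many stable matching problem. \emph{Mathematical Social Sciences}, 38(1):55--70, 1999.

\end{thebibliography}

\end{document}
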